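# Stopping Is Harder Than Solving for Streaming Linear Inverse Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Streaming solvers for linear inverse problems store little besides their iterate, and they are usually stopped on an estimate of the residual. When the conditioning is unknown, a small residual does not certify a small error. We ask how many equations a solver with limited memory must read before it can know that its error is small. On isotropic Gaussian equations in $n$ unknowns, the Kaczmarz method reaches any fixed accuracy after $O(n)$ equations. We prove that a solver with $n^{1+o(1)}$ bits of memory, whose stopping decision is reliable for every Gaussian stream, must read $(\frac12-o(1))\,n\ln n$ of them. The constant $\frac12$ is sharp. If the solver has $s$ bits and must stop on time with probability $1-e^{-n}$, the answer is $n\ln(n^2/s)+o(n\ln n)$, from nearly linear to quadratic memory. This second bound is attained by a stopping rule that is reliable without any distributional assumption. The lower bounds hold for arbitrary algorithms. They follow from reading the Busemann–Straus–Grinberg inequality as a limit on the growth of information.

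## 1. Introduction

Tomography, collocation and matrix sketching all produce linear systems with too many equations to store. Pritchard and Patel [1] model such a system as a stream of observations $(\tilde A_k,\tilde b_k)\in\mathbb R^{p\times n}\times\mathbb R^p$ about an unknown $x^*\in\mathbb R^n$, subject to two assumptions.

**Assumption 1.** Almost surely, $\tilde A_kx^*=\tilde b_k$ for every $k$.

**Assumption 2.** The observations are independent and identically distributed.

Generalized block randomized Kaczmarz (GBRK) methods [2, 3] solve this problem while keeping one vector between observations. To stop them, Pritchard and Patel assume that the squared residual of an observation is sub-Exponential relative to its mean, and they build uncertainty sets for a moving average of squared residuals. Running residual averages are also used to stop more recent Kaczmarz solvers [4]. The experiments in [1] suggest that the moving average follows the error $\|x_k-x^*\|$ better than a single residual does, and they use the error to judge whether a stop is premature.

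However, the residual controls the error only through the smallest singular value, which a streaming solver does not know. With unlimited memory this causes no difficulty, since $n$ independent equations determine $x^*$. This raises a question: *once a solver with small memory has solved the problem, how much longer must it run to know that it has?*

In this work, we answer the question for isotropic Gaussian equations. We call a stopping decision *reliable* if it is rarely wrong on any Gaussian stream with nonsingular covariance. All of these streams satisfy the sub-Exponential assumption of [1] with the same constants. For a fixed accuracy, our results are as follows (see Theorem 5).

| Task | Memory in bits | Number of equations |
|---|---|---|
| Reach the accuracy | $O(n\ln n)$ | $O(n)$ |
| Stop reliably, with probability $\frac12$ | from $Cn\ln n$ to $n^{1+o(1)}$ | $(\frac12+o(1))\,n\ln n$ |
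| Stop reliably, with probability $1-e^{-n}$ | $n^{\beta}$, $1<\beta<2$ | $(2-\beta+o(1))\,n\ln n$ |

The last two rows are both necessary and sufficient. Thus, on a perfectly conditioned problem, a reliably stopped Kaczmarz solver with nearly linear memory spends almost all of its run after it has reached the requested accuracy. Section 3 gives the model and a stopping rule, Section 4 proves the lower bounds, and Section 5 shows that they are attained.

**Remark 1.** The closest lower bounds concern solving. For subquadratic memory, Sharan, Sidford and Valiant [5] proved that accuracy $\epsilon$ requires $\Omega(n\log\log(1/\epsilon))$ Gaussian equations, and a recent preprint [6] obtains $\Omega(n\log(1/\epsilon))$ by an argument on random subspheres. Dagan, Kur and Shamir [7] showed that approximating the null vector of $n-1$ Gaussian rows needs quadratic memory. At fixed accuracy, these results force only order $n$ equations. Ours force order $n\ln n$, with sharp constants. Geometric growth of information also underlies the matrix–vector query bounds of Simchowitz, El Alaoui and Recht [8], but here the algorithm may compute any function of each observation. Our Lemma 4 follows the method of Klartag and Regev [9].

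**Remark 2.** Our upper bounds use familiar devices. Estimating a norm with random probes goes back to Dixon [10]. Running a solver from random initial errors to assess it appears in [11, 12], and [13] compares two Kaczmarz runs to stop on noisy data. Products of independent sample moments are a standard way to estimate spectral quantities [14]. Our contribution is to show that these devices are optimal among all algorithms with the same memory.

## 2. Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. Let $d=n-p$. The uniform probability measure on the unit sphere $\mathbb S\subset\mathbb R^n$ is $\nu$, and the one on the $d$-dimensional subspaces of $\mathbb R^n$ is $\mu$. Norms $\|f\|_q$ of functions refer to these measures. For a bounded Borel function $f$ on $\mathbb S$, let $Rf(E)$ be its average over $\mathbb S\cap E$.

Relative entropy, in nats, is $D(\cdot\|\cdot)$. For a probability density $f$ with respect to $\nu$ or $\mu$, we write $D(f)=\int f\ln f$.

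The accuracy $\epsilon\in(0,\frac12)$ and the risk $\alpha\in(0,\frac14)$ are fixed throughout. Asymptotic statements refer to $n\to\infty$, and their constants may depend on $\epsilon$ and $\alpha$.

## 3. Problem Formulation & Algorithm

We first recall the solver. We then define the procedures covered by our lower bounds, and finally present a stopping rule for the error.

### 3.1 Generalized block randomized Kaczmarz

We use the Euclidean inner product, to which the general case reduces by a change of variables. The GBRK update is
$$x_k=x_{k-1}-\tilde A_k^\dagger(\tilde A_kx_{k-1}-\tilde b_k).\tag{1}$$
Let $P_k=\tilde A_k^\dagger\tilde A_k$, $\Phi_k=(I-P_k)\cdots(I-P_1)$ and $e_k=x_k-x^*$. Each $P_k$ is an orthogonal projection, so Assumption 1 gives
$$e_k=\Phi_ke_0,\qquad S_k:=\sum_{i=1}^k\|x_i-x_{i-1}\|^2=\|e_0\|^2-\|e_k\|^2.\tag{2}$$

### 3.2 Reliable procedures

We restrict only what an algorithm remembers between observations.

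**Definition 1.** An *$s$-bit procedure* has at most $2^s$ states and a fixed initial state $m_0$. It draws its state $m_k$ from a distribution that is an arbitrary Borel function of $(k,m_{k-1},\tilde A_k,\tilde b_k)$. Some states are *halting*. These are absorbing, and each is labelled with an output $\hat x\in\mathbb R^n$. The stopping time $T$ is the first $k$ for which $m_k$ is halting.

**Definition 2.** In a *Gaussian stream*, all rows of all $\tilde A_k$ are independent $N(0,\Sigma)$ vectors for some $\Sigma\succ0$, and $\tilde b_k=\tilde A_kx^*$ for some $\|x^*\|\le1$. A procedure is *reliable* if every Gaussian stream satisfies
$$\mathbb P\big(T<\infty,\ \|\hat x-x^*\|>\epsilon\big)\le\alpha .$$

For such a stream and any $x\ne x^*$, the ratio of $\|\tilde A_kx-\tilde b_k\|^2$ to its mean is distributed as $\chi_p^2/p$. The sub-Exponential assumption of [1] therefore holds with $(\sigma,\omega)=(2/\sqrt p,\,4/p)$ for every $\Sigma$.

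**Definition 3.** The *reference stream*, with law $\mathbb P_0$, has $\Sigma=I$ and $x^*=y$, where $y$ is uniform in the ball of radius $\frac12$. Let $N(s,\delta)$ be the least $N$ for which some reliable $s$-bit procedure has $\mathbb P_0(pT\le N)\ge1-\delta$.

Thus $N(s,\delta)$ counts equations. The procedure may be tailored to the reference stream, provided that it remains reliable on the others.

### 3.3 Streaming solver with error tracking and stopping

Algorithm 1 passes $r$ random probes through the same projections as the iterate.

> **Algorithm 1.**
> **Require:** $x_0$, $\epsilon$, $\alpha$, and an integer $1\le r\le n$.
> 1. Set $c_r=(\alpha/2)^{2/r}/e$ and $S_0=0$. Draw a standard Gaussian matrix $Z_0\in\mathbb R^{n\times r}$.
> 2. For $k=1,2,\dots$:
>    - compute $x_k$ by (1), and set $S_k=S_{k-1}+\|x_k-x_{k-1}\|^2$;
>    - set $Z_k=(I-P_k)Z_{k-1}$ and $\hat\gamma_k=\|Z_k\|/\sqrt{rc_r}$;
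>    - if $\hat\gamma_k^2\le\frac12$ and $2\hat\gamma_k^2S_k\le\epsilon^2$, return $x_k$.

The number $\hat\gamma_k$ is an upper estimate of the contraction factor $\|\Phi_k\|$. Once this factor is small, (2) shows that $S_k$ estimates the squared initial error. Together they bound the current error.

## 4. Lower Bounds on the Stopping Time

We proceed in three steps. First, we show that a reliable procedure must distinguish the reference stream from a stream that never measures some hidden direction. Second, we show that information about this direction grows at most geometrically, from a starting level set by the memory. Third, we show that the two streams remain indistinguishable until this information is nearly of order $\sqrt n$. Throughout this section, $p\le n/2$.

### 4.1 A hidden direction

Let $v\sim\nu$ be independent of $y$, and put $\zeta=n/(n-1)$. Let $\mathbb P_1$ be the law under which, given $(v,y)$, the rows are independent $N(0,\zeta(I-vv^\top))$ vectors and $\tilde b_k=\tilde A_ky$. This covariance is singular, so Definition 2 does not apply to it directly.

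**Lemma 1.** *A reliable procedure has $\mathbb P_1(T\le t)\le2\alpha$ for every $t$.*

*Proof.* Take independent vectors $g_k\sim N(0,I_p)$. For $\eta>0$, put $x_\pm=y\pm v/2$ and
$$\tilde A_k^\eta=\tilde A_k+\eta g_kv^\top,\qquad \tilde b_k^\eta=\tilde A_k^\eta x_\pm=\tilde A_k^\eta y\pm\eta g_k/2 .$$
For either sign and every $(v,y)$, this is a Gaussian stream. Write $X_\eta=(\tilde A_k^\eta,\tilde b_k^\eta)$. As $\eta\to0$, $X_\eta$ tends to $X_0=(\tilde A_k,\tilde b_k)$ almost surely.

The unconditional law of $X_\eta$ also converges in total variation. To see this, fix $g_k$. The law of $\tilde A_k^\eta$ is invariant under right multiplication by orthogonal matrices, so it is determined by the law of its Gram matrix $\tilde A_k\tilde A_k^\top+\eta^2g_kg_k^\top$. This is a vanishing translation of a random matrix that has a density. Hence $(\tilde A_k^\eta,\tilde A_k^\eta y)$ converges to $X_0$ in total variation. Since $\tilde A_ky$ has a density given $\tilde A_k$, the further translation by $\pm\eta g_k/2$ has a vanishing effect. Now average over $g_k$.

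Let $\phi$ be a bounded Borel function. Approximating it by bounded continuous functions in $L^1$ of the law of $X_0$, and using both modes of convergence, gives $\mathbb E|\phi(X_\eta)-\phi(X_0)|\to0$. Apply this to the finitely many transition probabilities of the first $t$ steps. It follows that the joint law of $(v,y,m_1,\dots,m_t)$ converges in total variation to its law under $\mathbb P_1$.

Reliability therefore gives $\mathbb P_1(T\le t,\ \|\hat x-x_\pm\|>\epsilon)\le\alpha$ for both signs. Since $\|x_+-x_-\|=1>2\epsilon$, these two events cover $\{T\le t\}$. ∎

Next we separate the part of an observation that depends on $v$. Let $E_k=\operatorname{null}(\tilde A_k)$ and $W_k=\tilde A_k\tilde A_k^\top$. Under both laws, $\tilde A_k=W_k^{1/2}Q_k^\top$, where $W_k$ is independent of $Q_k$ and, given $E_k$, the columns of $Q_k$ are a uniformly random orthonormal basis of $E_k^\perp$. The two laws differ as follows.

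- Under $\mathbb P_0$, $E_k\sim\mu$, and $W_k$ is standard Wishart with $n$ degrees of freedom.
- Under $\mathbb P_1$, given $v$, $E_k$ is uniform among the $d$-dimensional subspaces containing $v$, and $W_k/\zeta$ is standard Wishart with $n-1$ degrees of freedom.

In particular, $\tilde A_k$ depends on $v$ only through $E_k$. The choice of $\zeta$ makes the two laws of $W_k$ close.

**Lemma 2.** *The relative entropy of the law of $W_k$ under $\mathbb P_1$ with respect to its law under $\mathbb P_0$ is at most $4p^2/n^2$.*

*Proof.* By Bartlett's decomposition, the entries of the Cholesky factor of $W_k$ are independent. We use $\ln\zeta\ge1/n$ and $\zeta-1-\ln\zeta\le1/(2(n-1)^2)$.

Each off-diagonal entry compares $N(0,\zeta)$ with $N(0,1)$ and contributes $\frac12(\zeta-1-\ln\zeta)\le1/n^2$.

The $i$th squared diagonal entry compares $\zeta\chi^2_h$ with $\chi^2_{h+1}$, where $h=n-i\ge n/2$. With $a=h/2$ and $\psi=\Gamma'/\Gamma$, it contributes
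$$\Big[\ln\Gamma(a+\tfrac12)-\ln\Gamma(a)-\tfrac12\psi(a)\Big]-\tfrac12\ln\zeta+a(\zeta-1-\ln\zeta).$$
By Taylor's theorem, the bracket is at most $\psi'(a)/8\le(a^{-1}+a^{-2})/8$. The contribution is therefore at most
$$\frac1{4h}+\frac1{2h^2}-\frac1{2n}+\frac1{4(n-1)}\le\frac{i}{2hn}+\frac1{2h^2}\le\frac{p+2}{n^2}.$$
The total is at most $\big(p(p-1)/2+p(p+2)\big)/n^2\le4p^2/n^2$. ∎

### 4.2 Growth of information

The central step uses an inequality from convex geometry.

**Theorem 1** (Busemann–Straus [15], Grinberg [16]; see Gardner [17] for Borel sets). *Let $\kappa_j$ be the volume of the unit ball in $\mathbb R^j$. Every bounded Borel set $K\subset\mathbb R^n$ satisfies*
$$\int\Big(\frac{\operatorname{vol}_d(K\cap E)}{\kappa_d}\Big)^n\,d\mu(E)\le\Big(\frac{\operatorname{vol}_n(K)}{\kappa_n}\Big)^d .$$

Let $\pi$ be a bounded probability density on $\mathbb S$. Applying Theorem 1 to the star-shaped set with radial function $\pi^{1/n}$ gives
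$$\int\big(R(\pi^{d/n})\big)^n\,d\mu\le1.\tag{3}$$
The exponent $n$ in (3) is what divides the memory by the dimension in the next lemma.

**Lemma 3.** *Let $v$ have a bounded density $\pi$, and let $E$ be a uniform $d$-dimensional subspace containing $v$. Let $m$ take at most $2^s$ values and be conditionally independent of $v$ given $E$. If $\pi_m$ is the density of $v$ given $m$, then*
$$\mathbb E\,D(\pi_m)+D(R\pi)\le\frac nd\,D(\pi)+\frac sd .$$

*Proof.* When $\pi=1$, rotation invariance shows that $E\sim\mu$ and that $v$ is uniform on $\mathbb S\cap E$ given $E$. For general $\pi$, it follows that $E$ has density $R\pi$. It also follows that, given $(E,m)$, the vector $v$ has density $\pi/R\pi(E)$ on $\mathbb S\cap E$.

For each value $m$ of positive probability, $\pi_m$ is bounded. Put $f_m=\pi_m^{d/n}$ and $\Psi=\sum_m(Rf_m)^n$. By (3), $\int\Psi\,d\mu\le2^s$. Jensen's inequality gives
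$$\mathbb E\Big[\ln\frac{f_m(v)}{\pi(v)}\,\Big|\,E,m\Big]\le\ln\frac{Rf_m(E)}{R\pi(E)}\le\frac1n\ln\frac{\Psi(E)}{R\pi(E)}-\frac{n-1}n\ln R\pi(E).$$
By Jensen's inequality again, $\mathbb E\ln(\Psi/R\pi)\le\ln\int\Psi\,d\mu\le s$. Taking expectations in the display therefore yields
$$\frac dn\,\mathbb E\,D(\pi_m)-D(\pi)\le\frac sn-\frac{n-1}n\,D(R\pi).$$
Multiply by $n/d$ and use $n-1\ge d$. ∎

We now iterate. Fix $y$, so that each observation is a function of $\tilde A_k$. Let $\pi_k$ be the density of $v$ given $(m_1,\dots,m_k)$ under $\mathbb P_1$. It is bounded, because there are finitely many sequences of states.

**Corollary 1.** *For every $s$-bit procedure, every $y$ and every $t$,*
$$\mathbb E_1D(\pi_t)+\sum_{k=1}^t\mathbb E_1D(R\pi_{k-1})\le J_t:=\frac sp\Big(1-\frac pn\Big)^{-t}.$$

*Proof.* Call the left side $K_t$, so that $K_0=0$. Apply Lemma 3 conditionally on $(m_1,\dots,m_{t-1})$. Since all terms are nonnegative, this gives $K_t\le(n/d)K_{t-1}+s/d$. Hence $K_t\le(s/p)\big((n/d)^t-1\big)$. ∎

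### 4.3 Detectability of the hidden direction

Given the past states, the next null space has density $R\pi_{k-1}$. We show that this density is close to $1$ whenever $D(\pi_{k-1})$ is much smaller than $\sqrt n$. Write $f=\sum_if_i$ for the expansion of a function in spherical harmonics of degree $i$.

**Theorem 2** (Beckner [18]). *For $0<\rho\le1$ and $f\in L^2(\nu)$, we have $\sum_i\rho^i\|f_i\|_2^2\le\|f\|_{1+\rho}^2$.*

**Lemma 4.** *For every bounded probability density $\pi$ and every integer $1\le\Lambda\le\sqrt{n/30}$,*
$$\tfrac12\|R\pi-1\|_1\le\frac{3\Lambda}{\sqrt n}+\frac{D(\pi)+1}{\Lambda}.$$

*Proof.* We first compute the spectrum of $R^*R$. At a point $v$, this operator averages over a uniform unit vector $v'$ in a uniform $d$-dimensional subspace containing $v$. The variable $\xi=1-\langle v,v'\rangle^2$ has the $\mathrm{Beta}(\frac{d-1}2,\frac12)$ law. By the Funk–Hecke formula, $R^*R$ annihilates the odd harmonics, and its eigenvalue on degree $2j$ is the mean of the normalized Gegenbauer polynomial:
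$$\lambda_j=\mathbb E\;{}_2F_1\big(-j,\,j+\tfrac n2-1;\,\tfrac{n-1}2;\,\xi\big)={}_3F_2\big(-j,\,j+\tfrac n2-1,\,\tfrac{d-1}2;\ \tfrac{n-1}2,\,\tfrac d2;\ 1\big).$$
The Pfaff–Saalschütz identity evaluates this as
$$\lambda_j=\prod_{i=0}^{j-1}\frac{(2i+1)(2i+p)}{(2i+n-1)(2i+d)}.$$
Since $p\le d$, the sequence $\lambda_j$ is nonincreasing and $\lambda_j\le(2j/n)^j$.

Now let $f=\pi\,\mathbf 1\{\pi\le e^\Lambda\}$. Then $\|f\|_{1+\rho}\le e^{\Lambda\rho}$ and $\|f\|_2^2\le e^\Lambda$. For $1\le j\le\Lambda$, Theorem 2 with $\rho=j/\Lambda$ gives $\|f_{2j}\|_2^2\le(e\Lambda/j)^{2j}$. Consequently,
$$\Big\|Rf-\int f\Big\|_2^2=\sum_{j\ge1}\lambda_j\|f_{2j}\|_2^2\le\sum_{j=1}^\Lambda\Big(\frac{15\Lambda^2}n\Big)^j+\Big(\frac{2e\Lambda}n\Big)^\Lambda\le\frac{36\Lambda^2}n .$$

Finally, $x\ln x\ge-1$ implies $\int(\pi-f)\le(D(\pi)+1)/\Lambda$. The operator $R$ preserves positivity and integrals, so
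$$\|R\pi-1\|_1\le\Big\|Rf-\int f\Big\|_2+2\int(\pi-f),$$
and the claim follows. ∎

### 4.4 The stopping time

These pieces give two bounds that hold in every dimension.

**Proposition 1.** *For every reliable $s$-bit procedure, every $t$ and every integer $1\le\Lambda\le\sqrt{n/30}$,*
$$\mathbb P_0(T\le t)\le2\alpha+t\Big(\frac{3\Lambda}{\sqrt n}+\frac{J_t+1}\Lambda\Big)+\frac{p\sqrt{2t}}n,\tag{4}$$
$$\mathbb P_0(T>t)\ge\tfrac14\exp\big(-2J_t-8tp^2/n^2\big).\tag{5}$$

*Proof.* We compare the laws of $(m_1,\dots,m_t)$ for fixed $y$. The bounds do not depend on $y$, so by convexity they persist after averaging over it.

For (4), let $\mathbb P_2$ be the law of independent observations in which $E_k\sim\mu$ and $W_k$ is distributed as under $\mathbb P_1$. Given the past states, the laws of $\tilde A_k$ under $\mathbb P_1$ and $\mathbb P_2$ are at total variation distance $\frac12\|R\pi_{k-1}-1\|_1$. Coupling step by step, the laws of the state sequence are at distance at most
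$$\sum_{k\le t}\tfrac12\,\mathbb E_1\|R\pi_{k-1}-1\|_1 .$$
By Lemma 4 and Corollary 1, this is at most the middle term of (4). By Lemma 2 and Pinsker's inequality, passing from $\mathbb P_2$ to $\mathbb P_0$ costs at most $p\sqrt{2t}/n$. Lemma 1 now gives (4).

For (5), let $\Delta$ be the relative entropy of the state sequence under $\mathbb P_1$ with respect to $\mathbb P_0$. The chain rule, data processing, Lemma 2 and Corollary 1 give
$$\Delta\le\sum_{k=1}^t\Big(\mathbb E_1D(R\pi_{k-1})+\frac{4p^2}{n^2}\Big)\le J_t+\frac{4tp^2}{n^2}.$$
Lemma 1 gives $\mathbb P_1(T>t)\ge\frac12$. Data processing for the event $\{T>t\}$ then yields $\Delta\ge\frac12\ln(1/\mathbb P_0(T>t))-\ln2$, which proves (5). ∎

**Theorem 3.** *Let $p\le n/\ln^2n$ and $s\ge1$. For all sufficiently large $n$,*
$$N(s,\tfrac12)\ge n\ln\frac{n^{3/2}}s-9n\ln\ln n,\qquad N(s,e^{-n})\ge n\ln\frac{n^2}s-3n\ln\ln n .$$

*Proof.* Put $\ell=\ln n$. Merging consecutive observations turns a reliable $s$-bit procedure into a reliable $s$-bit procedure for larger blocks. We may therefore use blocks of $q$ rows, where $q$ is a multiple of $p$ in $[n/\ell^2,\,2n/\ell^2]$.

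Each asserted bound has the form $un$ with $u\le2\ell$, and it is trivial unless $u>0$. The first $un$ equations lie in $t=\lceil un/q\rceil\le3\ell^3$ blocks. For these blocks and large $n$,
$$J_t\le\frac sq\exp\Big(\frac{un+q}{n-q}\Big)\le\frac{2\ell^2s}n\,e^u.\tag{6}$$

For the first bound, (6) gives $J_t\le2\sqrt n/\ell^7$. Taking $\Lambda=\lceil\sqrt n/\ell^{7/2}\rceil$ in (4), the probability of halting within $t$ blocks is at most $2\alpha+O(\ell^{-1/2})<\frac12$.

For the second bound, (6) gives $J_t\le2n/\ell$. By (5), the probability of not halting within $t$ blocks is at least $e^{-O(n/\ell)}>e^{-n}$. ∎

**Remark 3.** The same argument applies to the null vector problem studied in [7]. Let $\hat v$ be a unit vector computed from the state under $\mathbb P_1$. For every unit vector $w$ we have $\int e^{n\langle w,v\rangle^2/4}\,d\nu(v)\le\sqrt2$, by comparison with Gaussian moments. The variational formula for relative entropy then gives $\frac n4\mathbb E_1\langle\hat v,v\rangle^2\le J_t+\ln\sqrt2$. By (6), a constant correlation with the null vector requires at least $n\ln(n^2/s)-3n\ln\ln n$ rows.

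## 5. Procedures That Attain the Bounds

We first analyze Algorithm 1, which attains the second bound of Theorem 3. We then give a test that attains the first, and we close by implementing both with finitely many bits.

### 5.1 Reliability and stopping time of Algorithm 1

Testing at every iteration costs nothing in confidence, because the probes can only shrink.

**Lemma 5.** *If the stream is independent of $Z_0$, then for every $\theta>0$,*
$$\mathbb P\big(\hat\gamma_k\le\theta<\|\Phi_k\|\text{ for some }k\big)\le\alpha/2 .$$

*Proof.* Condition on the stream, and take any $k$ with $\|\Phi_k\|>\theta$. If $w$ is a top right singular vector of $\Phi_k$, then $\|Z_k\|\ge\|\Phi_k\|\,\|Z_0^\top w\|$. By the Chernoff bound,
$$\mathbb P(\hat\gamma_k\le\theta)\le\mathbb P(\chi_r^2\le rc_r)\le(ec_r)^{r/2}=\alpha/2 .$$
The events $\{\hat\gamma_k\le\theta\}$ increase with $k$, so their union over these $k$ obeys the same bound. ∎

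**Theorem 4.** *Let the stream satisfy Assumption 1 and be independent of $Z_0$. With probability at least $1-\alpha$, every $k$ that passes the test of Algorithm 1 has $\|e_k\|\le\epsilon$. If Assumption 2 also holds, then*
$$\mathbb P(T>k)\le\frac{2n}{c_r}\max\Big\{1,\frac{\|e_0\|^2}{\epsilon^2}\Big\}\big(1-\lambda_{\min}(\mathbb EP_1)\big)^k .$$

*Proof.* The first claim is trivial if $e_0=0$. Otherwise, exclude the events of Lemma 5 for $\theta=2^{-1/2}$ and $\theta=\epsilon/\|e_0\|$, and suppose that $k$ passes the test. Then $\|\Phi_k\|^2\le\frac12$, so (2) gives $\|e_0\|^2\le2S_k$. It follows that $\hat\gamma_k\le\epsilon/\|e_0\|$, and hence $\|e_k\|\le\|\Phi_k\|\,\|e_0\|\le\epsilon$.

For the second claim, $S_k\le\|e_0\|^2$, so the test is passed whenever $2\hat\gamma_k^2\max\{1,\|e_0\|^2/\epsilon^2\}\le1$. Now apply Markov's inequality, using $\mathbb E\|Z_k\|_F^2\le nr\,(1-\lambda_{\min}(\mathbb EP_1))^k$. ∎

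On the reference stream we need an exponentially small failure probability. The next lemma supplies it. It also shows that GBRK itself reaches any fixed accuracy after $O(n)$ equations, with probability at least $1-e^{-2n}$.

**Lemma 6.** *If $u=kp/n\in[1,n^2]$, then $\mathbb P_0\big(\|\Phi_k\|^2>4e^{-u+8\sqrt u}\big)\le e^{-2n}$.*

*Proof.* For a fixed unit vector $w$, rotation invariance shows that $\|\Phi_kw\|^2$ is a product of $k$ independent $\mathrm{Beta}(\frac d2,\frac p2)$ variables. For a positive integer $j$,
$$\mathbb E\|\Phi_kw\|^{2j}=\prod_{i=0}^{j-1}\Big(1-\frac p{n+2i}\Big)^k\le\exp\Big(-\frac{junp}{p(n+2j)}\Big)=\exp\Big(-\frac{jun}{n+2j}\Big).$$
Take $j=\lceil n/\sqrt u\rceil\le2n/\sqrt u$, so that $un/(n+2j)\ge u-4\sqrt u$. Markov's inequality gives
$$\mathbb P_0\big(\|\Phi_kw\|^2>e^{-u+8\sqrt u}\big)\le e^{-4j\sqrt u}\le e^{-4n}.$$
A union bound over a $\frac12$-net of $\mathbb S$ with at most $5^n$ points finishes the proof. ∎

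The standard bound for Gaussian matrices gives $\|Z_0\|\le4\sqrt n$ with probability at least $1-e^{-2n}$. Also $c_r\ge\alpha^2/(4e)$. Let $k$ be the first index with $kp/n\ge\ln(n/r)+10\sqrt{\ln n}$. For large $n$, Lemma 6 then yields
$$\mathbb P_0\Big(\hat\gamma_k^2\le\frac{64}{c_r}\,e^{-\sqrt{\ln n}}\Big)\ge1-2e^{-2n}.\tag{7}$$

### 5.2 Halving the typical stopping time

With one probe, Algorithm 1 waits until the probe has essentially vanished. On Gaussian streams, it is possible to stop while its squared norm is still nearly $\sqrt n$.

Start from $x_0=0$ and a probe $z_0\sim N(0,I)$. Run GBRK until the first $k$ with
$$u:=kp/n\ge\tfrac12\ln n+\ln\ln n,$$
and freeze $x_k$ and $z=\Phi_kz_0$. Then read two further batches of $L=p\lceil n/p\rceil$ rows each. Let $\hat\Sigma_1$ and $\hat\Sigma_2$ be their empirical second-moment matrices, and compute
$$X=\big\langle(I-\hat\Sigma_1)z,\,(I-\hat\Sigma_2)z\big\rangle+\big\langle\hat\Sigma_1e_k,\,\hat\Sigma_2e_k\big\rangle .$$
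This requires accumulating only four vectors. The vector $\hat\Sigma_ie_k$ is observable, since it is the sum of $\tilde A^\top(\tilde Ax_k-\tilde b)/L$ over the batch.

We use the Carbery–Wright inequality [19]. It provides an absolute constant $C_1$ such that every nonzero polynomial $Y$ of degree at most six in Gaussian variables satisfies $\mathbb P(|Y|\le\vartheta\,\mathbb E|Y|)\le C_1\vartheta^{1/6}$ for all $\vartheta>0$. Set $\vartheta=(\alpha/C_1)^6$.

**Proposition 2.** *Return $x_k$ if $|X|\le\vartheta\epsilon^2/2$, and otherwise do not halt. This rule is reliable. On the reference stream, $\mathbb E_0|X|\le5/\ln n$.*

*Proof.* Take any Gaussian stream and condition on its first $k$ observations. Then $X$ is a polynomial of degree at most six in $z_0$ and the new rows. Since $\|e_0\|\le1$, its conditional mean is
$$\|(I-\Sigma)\Phi_k\|_F^2+\|\Sigma e_k\|^2\ \ge\ \|(I-\Sigma)e_k\|^2+\|\Sigma e_k\|^2\ \ge\ \tfrac12\|e_k\|^2 .$$
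If $\|e_k\|>\epsilon$, the Carbery–Wright inequality bounds the conditional probability of halting by $\alpha$.

Now let $\Sigma=I$. For a fixed vector $w$, the vector $(\hat\Sigma_i-I)w$ is centered with covariance $(\|w\|^2I+ww^\top)/L$. Given $z$, the first term of $X$ therefore has second moment $(n+3)\|z\|^4/L^2\le4\|z\|^4/n$. Given $e_k$, the second term has mean absolute value at most $\mathbb E\|\hat\Sigma_1e_k\|^2\le3\|e_k\|^2$. Finally, $\mathbb E_0\|z\|^2\le ne^{-u}$ and $\mathbb E_0\|e_k\|^2\le e^{-u}$. Hence $\mathbb E_0|X|\le5\sqrt n\,e^{-u}\le5/\ln n$. ∎

### 5.3 The cost of reliable stopping

We can now combine the upper and lower bounds.

**Theorem 5.** *There is a constant $C$ such that, for all sufficiently large $n$, all $p\le n/\ln^2n$ and all $Cn\ln n\le s\le n^2$,*
$$n\ln\frac{n^{3/2}}s-9n\ln\ln n\ \le\ N(s,\tfrac12)\ \le\ \tfrac12n\ln n+2n\ln\ln n,$$
$$n\ln\frac{n^2}s-3n\ln\ln n\ \le\ N(s,e^{-n})\ \le\ n\ln\frac{n^2}s+11n\sqrt{\ln n}.$$
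*In particular, $N(s,\frac12)=(\frac12+o(1))\,n\ln n$ when $s=n^{1+o(1)}$, and $N(n^\beta,e^{-n})=(2-\beta+o(1))\,n\ln n$ for each $1<\beta<2$.*

*Proof.* The lower bounds are Theorem 3. For the upper bounds, we use two rules with accuracy $\epsilon/2$, each of which performs a single test.

- The first is the rule of Proposition 2. It stores six vectors and reads at most $\frac12n\ln n+n\ln\ln n+2n+3p$ equations.
- The second runs the updates of Algorithm 1 from $x_0=0$ up to the index $k$ in (7), and halts there if $\hat\gamma_k^2\le\epsilon^2/8$. Since $S_k\le1$, this implies the test of Algorithm 1, so Theorem 4 applies. This rule stores $r+1$ vectors.

It remains to use finitely many bits. Send either rule to a permanent non-halting state if the initial probe, or any row that it reads, has norm greater than $n$. This cannot harm reliability, and on the reference stream it has probability $e^{-\Omega(n^2)}$.

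Otherwise, every stored number is bounded by a fixed power of $n$. There are at most $n^2$ steps, and each either applies a nonexpansive map or adds a term to a sum. Rounding the stored entries to $O(\ln n)$ bits after each step therefore changes the output and the test statistic by at most $1/n$.

Now halve the threshold of each test. For large $n$, the rounded rule halts only when the exact rule does, and its output is within $\epsilon/2$ of the exact output. It is therefore reliable at accuracy $\epsilon$.

On the reference stream, the first rounded rule halts with probability $1-O(1/\ln n)$, by Proposition 2 and Markov's inequality. The second halts with probability at least $1-e^{-n}$, by (7). For a suitable $C$, the first fits in $s$ bits, and so does the second with $r=\lfloor s/(Cn\ln n)\rfloor$. For this choice, $\ln(n/r)=\ln(n^2/s)+O(\ln\ln n)$, and the stated bounds follow. ∎

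## 6. Conclusion

We have shown that, with limited memory, certifying the error of a streaming solver takes more equations than making that error small. On isotropic Gaussian equations and at fixed accuracy, the gap is a factor of order $\ln n$. It persists under the sub-Exponential model that makes residuals easy to track. Random probes attain the optimal cost, and Algorithm 1 does so without any model for the stream.

One range remains open. We determined $N(s,e^{-n})$ to within $o(n\ln n)$ for all memory sizes from nearly linear to quadratic, but we determined $N(s,\frac12)$ only for nearly linear memory. Our lower bound on the latter becomes trivial near $s=n^{3/2}$. We conjecture that $N(n^\beta,\frac12)=(1-\beta/2+o(1))\,n\ln n$ for $1<\beta<2$.
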